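# MEMBERSHIP IN MULTIPLES OF CONSTANT-PARITY JUMP SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J$ be a finite constant-parity jump system, given by a membership oracle, one of its points, and a bound on its coordinates. This paper gives a deterministic polynomial algorithm that writes a given integer vector as a sum of $k$ points of $J$, or shows that this is impossible. No linear representation is assumed. The result extends matroid partition to all even delta-matroids, and it finds two feasible sets at maximum distance in polynomial time. The problem needs exponentially many queries if the summands come from different jump systems, or if constant parity is dropped.

**Key words.** jump system, delta-matroid, matroid partition, matroid parity

**AMS subject classifications.** 90C27, 05B35

## 1. Introduction.

Let $V$ be a set of $n$ elements, and let $\|\cdot\|$ be the $\ell_1$-norm on $\mathbf Z^V$. A *step* from $y$ toward $y'$ is a signed unit vector $s$ with $\|y+s-y'\|<\|y-y'\|$. A nonempty set $J\subseteq\mathbf Z^V$ is a *jump system* [3] if, for all $y,y'\in J$ and every step $s$ from $y$ toward $y'$, either $y+s\in J$ or $y+s+t\in J$ for some step $t$ from $y+s$ toward $y'$. It has *constant parity* if $y(V)$ has the same parity for all $y\in J$. Put

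$$kJ=\{y_1+\cdots+y_k\mid y_1,\dots,y_k\in J\}.$$

This paper solves the membership problem for $kJ$ when $J$ is finite and has constant parity. The input is a membership oracle for $J$, one point of $J$, and a bound $M$ on its coordinates. The running time is polynomial in $n$, $\log k$, and $\log M$.

The jump systems in $\{0,1\}^V$ are the *delta-matroids* [1, 4]. Their points are called *feasible sets*, and a delta-matroid of constant parity is called *even*. Examples are the bases of a matroid, the matchable vertex sets of a graph, and the index sets of the nonsingular principal submatrices of a skew-symmetric matrix.

For the bases of a matroid, the partition theorem of Edmonds [7] implies that $kJ$ consists of all the lattice points in its convex hull. Membership is then a polyhedral question, for which Cunningham [6] gave a strongly polynomial algorithm. Fujishige–Iwata [9] answered the polyhedral question combinatorially for every delta-matroid by minimizing bisubmodular functions, and McCormick–Fujishige [18] made this strongly polynomial. These algorithms decide membership in jump systems without holes. However, $kJ$ can have holes. Let $J$ be the direct sum of two copies of the family of even subsets of a 3-set. The all-one vector has the right parity and lies in the convex hull of $2J$, but it is not in $2J$.

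Lovász [17] proved a min-max theorem for membership in jump systems that satisfy additional assumptions. For general sums, even of two even delta-matroids, membership includes matroid parity, which needs exponentially many oracle calls [14, 16]. Polynomial algorithms for such sums have therefore relied on more than an oracle. Geelen–Iwata–Murota [12] use a linear representation, and Kazda–Kolmogorov–Rolínek [15] use explicit lists of feasible sets. The reductions for general factor problems described by Sebő [20] assume an oracle for the parity-constrained problem.

We show that this barrier disappears when the summands come from the same constant-parity system. To our knowledge, no polynomial oracle algorithm was known for any $k\ge2$. Here are two consequences of the method.

- Two feasible sets of an even delta-matroid with the largest symmetric difference can be found in polynomial time. This is the delta-covering problem of Bouchet [2] for two copies of one even delta-matroid.
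- Suppose that the ground set of a matroid is partitioned into blocks with prescribed parities. For $k\ge2$, one can decide in time polynomial in $n$ and $k$ whether the multiset union of some $k$ bases has these parities. The case $k=1$ includes matroid parity.

The main new ingredient is a local certificate of infeasibility. It involves only sets at distance two or four from the current summands. When one summand changes, a second summand shows that the certificate remains valid. This step uses the bisubmodularity of the rank function, and it needs $k\ge2$.

Several other ideas have precedents. Parity conditions on the blocks of a partition appear in the min-max theorems of [12, 17]. Coordinates that can miss their target in both directions play a similar role in the theory of general factors [5, 17]. For $k=2$ we use blossoms, following Edmonds [8] and the extensions in [11, 15].

## 2. Even delta-matroids.

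This section collects exchange properties. We use the following symmetric form of the exchange axiom.

THEOREM 2.1 (Wenzel [22]). *Let $F$ and $F'$ be feasible sets of an even delta-matroid. For every $a\in F\triangle F'$, there is $b\in (F\triangle F')\setminus\{a\}$ such that both $F\triangle\{a,b\}$ and $F'\triangle\{a,b\}$ are feasible.*

If $a\ne b$ and both $F$ and $F\triangle\{a,b\}$ are feasible, we call $\{a,b\}$ an *exchange* at $F$, and we call $b$ a *neighbor* of $a$ at $F$. Repeated use of Theorem 2.1 gives the following.

LEMMA 2.2. *If $F$ and $F\triangle P$ are feasible, then $P$ can be partitioned into exchanges at $F$.*

Given disjoint sets $X$ and $Y$, we can thus find a feasible set that contains $X$ and avoids $Y$, or show that none exists. If one exists, some exchange reduces the number of violated requirements until it is zero. With this subroutine, the greedy algorithm [1, 4] runs on a membership oracle.

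The rank function $\varrho(X,Y)=\max_F(|F\cap X|-|F\cap Y|)$, defined for disjoint $X$ and $Y$, is bisubmodular [4]. In particular, it is submodular in $Y$ for fixed $X$.

For feasible $F$ and $F'$, we write *$F\equiv F'$ on $X$* if $F\cap X=F'\cap X$ and, for every $P\subseteq X$, the set $F\triangle P$ is feasible exactly when $F'\triangle P$ is.

LEMMA 2.3. *Let $\{a,b\}$ be an exchange at $F$. If $a\notin X$ and $a$ has no neighbor in $X$ at $F$, then $F\equiv F\triangle\{a,b\}$ on $X$.*

*Proof.* Note that $b\notin X$. Put $F'=F\triangle\{a,b\}$ and let $P\subseteq X$. If $F'\triangle P$ is feasible, apply Theorem 2.1 to $F$, $F'\triangle P$, and $a$. The partner of $a$ must be $b$, so $F\triangle P$ is feasible.

If $F\triangle P$ is feasible, apply the theorem to $F\triangle P$, $F'$, and $a$. A partner $e\in P$ would make $F\triangle P\triangle\{a,e\}$ feasible, and Lemma 2.2 would give $a$ a neighbor in $P$ at $F$. Hence the partner is $b$, and $F'\triangle P$ is feasible. ∎

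LEMMA 2.4. *Let $a$ and $p$ be distinct elements outside $C\cup Y$, and let $\{a,b\}$ be an exchange at $F$ with $b\in C$. Suppose that, at $F$, the elements $a$ and $p$ are not neighbors and have no neighbor in $Y$. Suppose also that $p$ has a neighbor in $C$ at $F$, but none at $F\triangle\{a,b\}$. Then, for every $Q\subseteq C\cup Y$, the set $F\triangle\{a\}\triangle Q$ is feasible exactly when $F\triangle\{p\}\triangle Q$ is.*

*Proof.* Put $F'=F\triangle\{a,b\}$. By Lemma 2.3, $F\equiv F'$ on $Y\cup\{p\}$. Hence $p$ has no neighbor in $C\cup Y$ at $F'$. Some $F\triangle\{p,e\}$ with $e\in C$ is feasible, and it differs from $F'$ only within $C\cup\{a,p\}$. By Lemma 2.2, $\{p,a\}$ is an exchange at $F'$. Now apply Lemma 2.3 to this exchange with $X=C\cup Y$. ∎

## 3. Relaxation algorithm.

This section describes the algorithm for an even delta-matroid on $V$, given by a membership oracle and one feasible set. We assume $k\ge2$ and $x\in\{0,\dots,k\}^V$.

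A *system* is a partition of $V$ into *blocks*, each declared *exact* or *free*. Exact blocks must be singletons. For a *tuple* $\tau=(F_1,\dots,F_k)$ of feasible sets and a block $C$, put

$$\delta_\tau(C)=\sum_{i=1}^k|F_i\cap C|-x(C).$$

The *defect* of $C$ is $|\delta_\tau(C)|$ if $C$ is exact, and $\delta_\tau(C)\bmod 2$ if $C$ is free. The defect of $\tau$ is the sum over all blocks. Its parity depends on neither the tuple nor the system. We seek a *solution*, that is, a tuple of defect zero. The membership problem is the case where all blocks are exact.

A tuple is a feasible set of the direct sum of $k$ *copies* of the delta-matroid, so section 2 applies to tuples. The elements $(c,i)$ of the direct sum are called *ports*, and $\hat C=C\times\{1,\dots,k\}$. The *value* of $(c,i)$ is 1 if $c\in F_i$ and 0 otherwise. Neighbors always lie in the same copy, and exchanges in different copies can be performed together.

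A port is *active* if flipping it alone would reduce the defect of its block. A *move* is an exchange $\{a,b\}$ with $a$ active. A move never increases the defect of the tuple. We often use the following observation.

(3.1) If a block $C$ has larger defect at $\tau$ than at $\tau^*$, then $\tau\triangle\tau^*$ contains a port of $\hat C$ that is active at $\tau$.

The algorithm works in phases. A phase starts with a tuple of defect $d>0$ and looks for an *improvement*, which is a tuple of defect at most $d-2$. During the phase it relaxes the system. A relaxation is *safe* if any improvement for the new system can be converted in polynomial time into an improvement for the old one. There are two kinds of relaxation: Free declares an exact block free, and Merge unites several blocks into one free block.

LEMMA 3.1. *Let $C$ be an exact block. Given tuples $\tau^+$ and $\tau^-$ of defect $d$ with $\delta_{\tau^\pm}(C)=\pm1$, Free$(C)$ is safe.*

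*Proof.* Let $\tau^*$ be an improvement for the new system. By symmetry, assume $\delta_{\tau^*}(C)\ge0$. Starting from $\tau=\tau^-$, we keep a tuple of defect $d$ in the old system with $\delta_\tau(C)\in\{-1,-2\}$.

If $\delta_\tau(C)=-1$, the other blocks have total defect $d-1$, so $\tau\triangle\tau^*$ contains an active port outside $\hat C$ by (3.1). If $\delta_\tau(C)=-2$, it contains an active port of $\hat C$. Lemma 2.2 gives a move at this port within $\tau\triangle\tau^*$. The move either yields an improvement or preserves the invariant. Since $|\tau\triangle\tau^*|$ decreases, an improvement is found. ∎

Let $U$ be a union of at least two blocks whose defects at $\tau$ sum to one. A *completion* for a port $p\notin\hat U$ is a tuple $\tau\triangle P$, with $p\in P\subseteq\hat U\cup\{p\}$, at which every block in $U$ has defect zero. We call $U$ *full* at $\tau$ if the following holds at every tuple $\tau'$ with $\tau'\equiv\tau$ on $\hat U$: for each port outside $\hat U$ that has a neighbor in $\hat U$, we can find a completion in polynomial time.

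LEMMA 3.2. *If $U$ is full at a tuple $\tau$ of defect $d$, then Merge$(U)$ is safe.*

*Proof.* Let $\tau^*$ be an improvement for the new system. The blocks outside $U$ have total defect $d-1$ at $\tau$ and at most $d-2$ at $\tau^*$. Hence $\tau\triangle\tau^*$ contains an active port $p\notin\hat U$. If $p$ has a neighbor in $\hat U$, its completion is an improvement. Otherwise make a move at $p$ within $\tau\triangle\tau^*$. By Lemma 2.3, the new tuple is equivalent to $\tau$ on $\hat U$. It is either an improvement or a tuple of defect $d$ closer to $\tau^*$, with which we repeat. ∎

The next lemma uses the fact that all copies are the same delta-matroid.

LEMMA 3.3. *Let $\tau$ have defect $d$, and let $C$ be a free block of defect one with $|F_i\cap C|\not\equiv|F_j\cap C|\pmod 2$ for some $i,j$. Then one can find an improvement, or a block $C'$ such that $C\cup C'$ is full at $\tau$.*

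*Proof.* Among the feasible sets that agree with $F_i$ outside $C$, let $F$ be closest to $F_j$. The set $(F\triangle F_j)\cap C$ has odd size, so it has an element $c$. Apply Theorem 2.1 to $F$, $F_j$, and $c$. The partner $e$ lies outside $C$ by the choice of $F$. Thus $e\in F_i\triangle F_j$ has a neighbor in $C$ at $F_j$, and by Lemma 2.2 also at $F_i$. Such an element $e$ can be found by testing all exchanges.

Let $C'$ be the block of $e$. We have two moves from $\hat C$ into $\hat C'$. They lie in different copies and enter at ports of opposite values. If $C'$ has positive defect, one of them gives an improvement.

Otherwise, let $p$ be a port outside $\hat C\cup\hat C'$ with a neighbor $q$ in this set. If $q\in\hat C$, the exchange $\{p,q\}$ gives a completion. If $q\in\hat C'$, combine $\{p,q\}$ with one of the two moves that lies in another copy. When $C'$ is exact, take the move that enters at the value opposite to that of $q$. Both moves remain available at every equivalent tuple, so $C\cup C'$ is full. ∎

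Procedure Search starts from a tuple $\nu$ of defect $d$ and a block of positive defect. This pair is the root of a tree. Each node is a pair $(\tau,C)$, where $C$ is called the *current block*. A block is *reached* once it is the current block of some node. The nodes are scanned in order of creation, and the scan of $(\tau,C)$ does the following.

1. If Lemma 3.3 applies to $\tau$ and $C$, stop and apply it.
2. List all moves $\{a,b\}$ with $a\in\hat C$ active and $b\notin\hat C$. If one gives an improvement, stop.
3. For every listed move that enters a block $C'$ not reached before this scan, create the child $(\tau\triangle\{a,b\},C')$.

Several nodes may have the same current block, but they are siblings. The defects at a node are those at $\nu$, with one unit transferred from the root block to the current block.

Suppose that Search scans every node without stopping. Let $\mathcal A$ be the set of reached blocks. Each $C\in\mathcal A$ receives a *reference parity* from its first node. For a free block, it is the common parity of the sets $F_i\cap C$ at that node. For an exact block, it is the value of the active ports. At any tuple, $C$ is *right* in copy $i$ if $|F_i\cap C|$ has the reference parity, and *wrong* otherwise. A port is right or wrong if its block is so in its copy.

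Put $m_C=1$ for a free block. For an exact block, put $m_C=x(C)$ if the reference parity is 0, and $m_C=k-x(C)$ if it is 1. A tuple is *conforming* if, for every $C\in\mathcal A$,

$$\text{defect of }C\;=\;m_C-\#\{i\mid C\text{ is wrong in copy }i\}.$$

At a conforming tuple, a free block of $\mathcal A$ is wrong in at most one copy. In a block of $\mathcal A$ with positive defect, the active ports are exactly the right ports. A move from such a port to a wrong port preserves conformity.

The tuple $\nu$ is conforming. Indeed, the equation for $C$ holds at the first node of $C$. If $C$ is not the root block, undoing the entry makes one more copy wrong and lowers the defect by one.

A *conflict* at a node $(\tau,C)$ is a move $\{a,f\}$ with $a\in\hat C$ active and $f\notin\hat C$ right. The first node with a conflict is conforming, as are all earlier nodes. If there is no conflict, every node is conforming.

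LEMMA 3.4. *If $k\ge3$, a conflict yields an improvement or a safe relaxation.*

*Proof.* Let $\{a,f\}$ be a conflict at the first node $(\tau,C)$ that has one. Let $C'$ be the block of $f$ and put $\sigma=\tau\triangle\{a,f\}$. Since Search did not stop, $\sigma$ has defect $d$. Hence the right port $f$ is not active, and $C'$ has defect zero at $\tau$.

If $C'$ is free, then at $\sigma$ it has defect one and is wrong in exactly two copies. As $k\ge3$, Lemma 3.3 applies. If $C'$ is exact, it is wrong in $m_{C'}+1$ copies at $\sigma$ and in $m_{C'}-1$ copies at its first node. Then Lemma 3.1 applies. ∎

Conflicts for $k=2$ are treated in section 4. Figure 3.1 shows the whole algorithm. The tuple that justifies a relaxation still has defect $d$ in the new system.

```
Decompose(x, S):
    ν := (F, ..., F) for the given feasible set F;
    While ν has positive defect d in the system S do
        S' := S;
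        Repeat
            Run Search from ν in S';
            If it scans every node and there is no conflict then
                Return "no solution";
            If it scans every node and there is a conflict then
                Apply Lemma 3.4 (k ≥ 3) or Lemma 4.2 (k = 2);
            If a safe relaxation has been found then
                Relax S';
                ν := a tuple that justifies the relaxation;
        Until an improvement for S' is found;
        Convert it through the relaxations in reverse order;
        ν := the resulting improvement for S;
    Return ν.
```

FIG. 3.1. *The relaxation algorithm.*

## 4. Blossoms.

Throughout this section $k=2$. Before running the algorithm, we remove the exact blocks as follows. Find a feasible set that contains the exact elements with $x(c)=2$ and avoids those with $x(c)=0$. If there is none, there is no solution. Otherwise fix these elements, which leaves an even delta-matroid on the rest. An exact block with $x(c)=1$ is the same as a free singleton. Thus all blocks are free.

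A *blossom* consists of tuples $\tau_0,\dots,\tau_s$ of defect $d$ with $s\ge1$, blocks $C_0,\dots,C_s$, and a port $f$, arranged as follows. The indices form two increasing paths that start at 0 and are otherwise disjoint. One path may consist of 0 alone. If neither does, the blossom is *forked*, and the successors of 0 are 1 and 2. The blocks are distinct, except that $C_1=C_2$ is allowed in a forked blossom. Among these blocks, only $C_j$ has positive defect at $\tau_j$. Writing $\pi(j)$ for the predecessor of $j$, we have

$$\tau_j=\tau_{\pi(j)}\triangle\{a_j,b_j\},\qquad a_j\in\hat C_{\pi(j)}\setminus\{f\},\quad b_j\in\hat C_j\setminus\{f\}.$$

Put $Y_j=\{f\}\cup\bigcup\{\hat C_l\mid l>j,\ \pi(l)\ne0\}$. We require three conditions.

- (B1) For each $j\geq 1$, the port $a_j$ has no neighbor in $Y_j$ at $\tau_{\pi(j)}$.
- (B2) The paths end at indices $t$ and $t'$ with $C_t\ne C_{t'}$. The port $f$ lies in $\hat C_{t'}$ and has a neighbor in $\hat C_t$ at $\tau_t$.
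- (B3) If the blossom is forked and $a_1$ has a neighbor in $\hat C_2$ at $\tau_0$, then for some $Q\subseteq\hat C_2\cup Y_2$ exactly one of $\tau_0\triangle\{a_1\}\triangle Q$ and $\tau_0\triangle\{a_2\}\triangle Q$ is feasible.

LEMMA 4.1. *The union $U$ of the blocks of a blossom is full at $\tau_0$.*

*Proof.* Conditions (B1)–(B3) and the feasibility of the $\tau_j$ involve only changes within $\hat U$. They therefore carry over to equivalent tuples, and it suffices to work at $\tau_0$.

Let $p\notin\hat U$ have a neighbor in $\hat U$. If $p$ has a neighbor in $\hat C_j$ at some $\tau_j$, we have a completion. In a forked blossom, the same is true if $p$ has a neighbor in $\hat C_2$ at a tuple $\tau_0\triangle\{a_1,e\}$ with $e\in\hat C_2$. Assume that neither happens. Then (B1) and Lemma 2.3 give

$$\tau_j\equiv\tau_0\quad\text{on }Y_j\cup\{p\}\qquad(0\le j\le s).\tag{4.1}$$

Taking $j=t'$ shows that $p$ and $f$ are not neighbors at $\tau_0$. Let $h\ge1$ be the largest index such that $p$ has a neighbor in $\hat C_h$ at $\tau_0$. Then $p$ has no neighbor in $Y_h$ at $\tau_0$. By (4.1) and Lemma 2.4, for every $Q\subseteq\hat C_h\cup Y_h$,

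$$\tau_{\pi(h)}\triangle\{p\}\triangle Q\text{ is feasible}\iff\tau_{\pi(h)}\triangle\{a_h\}\triangle Q\text{ is feasible}.\tag{4.2}$$

Suppose that the blossom is forked and $h=2$. If $a_1$ had a neighbor in $\hat C_2$ at $\tau_0$, Lemma 2.4 would give (4.2) for $a_1$ as well, contrary to (B3). So in this case $a_1$ has no such neighbor, and in particular $C_1\ne C_2$.

Let $g$ be the last index smaller than $h$ on the path that does not contain $h$. We have $\tau_g\equiv\tau_0\equiv\tau_{\pi(h)}$ on $\hat C_h\cup Y_h\cup\{p\}$. If $\pi(h)\ne0$, this follows from (4.1). If $\pi(h)=0$, then either $g=0$ or we are in the case just discussed, where Lemma 2.3 applies. By (4.2), the tuple

$$z=\tau_g\triangle\{p,b_h\}$$

is feasible, and $z\equiv\tau_h$ on $\hat C_h\cup Y_h$. Lemma 2.3, applied at $p$, gives $z\equiv\tau_g$ on $\hat C_g\cup Y_h$. If the blossom is forked and $h=1$, the latter equivalence holds on $\hat C_0\cup\hat C_2\cup Y_1$, because $p$ has no neighbor in $\hat C_2$.

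Exactly two blocks in $U$ have positive defect at $z$. Call their indices the *fronts*; they are now $g$ and $h$. We apply the exchanges $\{a_j,b_j\}$ to $z$ for $j=h+1,\dots,s$. Before step $j$, we maintain $z\equiv\tau_l$ on $\hat C_l\cup Y_{j-1}$ for both fronts $l$.

At step $j$, one front is $\pi(j)$, and its equivalence covers $\hat C_j\cup Y_j$. Hence $z\triangle\{a_j,b_j\}$ is feasible and equivalent to $\tau_j$ on $\hat C_j\cup Y_j$. Also, $a_j$ has no neighbor in $Y_j$ at $z$. If $a_j$ has a neighbor in the block of the other front, we have a completion. Otherwise Lemma 2.3 preserves the equivalence for that front.

At the end, the fronts are $t$ and $t'$. Since $f\in Y_s$, condition (B2) gives an exchange between their blocks, and hence a completion. ∎

LEMMA 4.2. *If $k=2$, a conflict yields a blossom, and hence a safe relaxation.*

*Proof.* Let $\theta$ be the first node with a conflict $\{a,f\}$, and let $C'$ be the block of $f$. Let $\theta'$ be the ancestor of $\theta$ with current block $C'$ if there is one, and the first node of $C'$ otherwise. Take the tree paths from the last common ancestor to $\theta$ and to $\theta'$, and number their nodes in order of creation. Two of these nodes can have the same block only if they are siblings. Condition (B2) holds.

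A move on these paths that enters or leaves $C'$ lies in the copy not containing $f$, because $f$ is right at $\theta$. If $\theta'$ is not an ancestor of $\theta$, its parent is scanned no later than $\theta$. Hence every other move on the paths is made at a node scanned before $\theta$. At such a node $f$ is right and there is no conflict. Thus $f$ is not flipped, and no $a_j$ is a neighbor of $f$ at $\tau_{\pi(j)}$. If $l>j$ and $\pi(l)\ne0$, then $C_l$ is still unreached after the scan of $\pi(j)$. This proves (B1).

It remains to arrange (B3). Suppose that both paths are nontrivial and $a_1$ has a neighbor in $\hat C_2$ at $\tau_0$.

First let $C_1=C_2$. This block is not $C'$, by the choice of $\theta'$. Let $y$ be the next entry port on the path through 2, or $y=f$ if that path ends at 2. Then $y$ has a neighbor $e\in\hat C_2$ at $\tau_2$. It has none at $\tau_1$: node 1 is scanned first, and it would have reached the block of $y$ or had a conflict. By Lemma 2.2, the set $Q=\{b_2\}\triangle\{e,y\}$ satisfies (B3).

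Now let $C_1\ne C_2$. From node 2 onward, the requirements on the second path assert the feasibility or infeasibility of $\mathrm O(n^2)$ sets $\tau_0\triangle\{a_2\}\triangle Q$ with $Q\subseteq\hat C_2\cup Y_2$. Test each of them with $a_1$ in place of $a_2$. If some answer differs, (B3) holds.

Otherwise replace $a_2$ by $a_1$ along the second path, so that $\tau_2=\tau_1\triangle\{b_1,b_2\}$. Delete node 0 and make node 1 the root, with $\{b_1,b_2\}$ as its first move. Its other successor, if any, is next in the order. Since $\tau_1\triangle\{b_1,y\}=\tau_0\triangle\{a_1,y\}$, the port $b_1$ has no neighbor at $\tau_1$ in the old set $Y_1$. This set contains $f$ and the ports of all blocks after $C_2$. After renumbering, (B1) and (B2) hold and (B3) is vacuous. ∎

## 5. Validity and complexity.

We must show that a search without conflicts proves that there is no solution.

Consider a partition of $V$ into blocks with reference parities. Let $w(F)$ be the number of wrong blocks of a feasible set $F$. The parity of $w$ is constant. We call $F$ *stable* if the following hold whenever $c$ and $f$ lie in two different right blocks of $F$.

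- (S1) $F\triangle\{c,f\}$ is infeasible.
- (S2) $F\triangle\{c,f,e,e'\}$ is infeasible for any two elements $e,e'$ of one wrong block.

LEMMA 5.1. *Let $F$ be stable and $F'$ feasible. Suppose that $F$ and $F'$ differ on at most one of the blocks that are wrong in both. Then $w(F')\le w(F)$.*

*Proof.* Right and wrong refer to $F$ unless stated otherwise. For a feasible set $H$, let $\alpha(H)$ be the number of right blocks that are wrong in $H$. Let $\beta(H)$ be the number of wrong blocks that meet $F\triangle H$. We claim that $\alpha(H)\le\beta(H)$ for every $H$. For $H=F'$ this gives $w(F')\le w(F)+1$, and the lemma follows by parity.

Take a counterexample with $P=F\triangle H$ as small as possible. Suppose that a right block $C$ has $|P\cap C|\ge2$. Apply Theorem 2.1 to $F$, $H$, and some $a\in P\cap C$. By (S1), the partner $b$ lies in $C$ or in a wrong block. The set $H_1=H\triangle\{a,b\}$ is a smaller counterexample unless $|P\cap C|$ is odd and $b\notin C$.

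In that case, repeat with $H_1$ and another element $a'\in P\cap C$ to obtain $H_2=H_1\triangle\{a',b'\}$. If $b'\notin C$, then $H_2$ is a smaller counterexample. If $b'\in C$, then $H\triangle H_2=\{b,a,a',b'\}$, so $b$ has a neighbor $a''\in\{a,a',b'\}$ at $H_2$. The set $H_2\triangle\{b,a''\}$ differs from $H$ in two elements of $P\cap C$, and it is a smaller counterexample.

Thus the part $T$ of $P$ in the right blocks meets each block at most once, and $\alpha(H)=|T|$. Put $Q=P\setminus T$, and for $X\subseteq Q$ define

$$\gamma(X)=\max\{|P'\cap T|\mid P'\subseteq T\cup X,\ F\triangle P'\text{ is feasible}\}.$$

Let $\varrho$ be the rank function of the even delta-matroid $\{P'\subseteq P\mid F\triangle P'\text{ is feasible}\}$. Then $\gamma(X)=\varrho(T,Q\setminus X)$. Indeed, an exchange toward $\emptyset$ removes any given element of $Q\setminus X$ from a maximizer without lowering its value. Hence $\gamma$ is nonnegative and submodular, and so it is subadditive.

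We have $\gamma(Q\cap C)\le1$ for every wrong block $C$. Otherwise some feasible $F\triangle P'$ with $P'\subseteq T\cup C$ has two elements $c,f\in P'\cap T$. By (S1), $c$ has a neighbor $e\in P'\cap C$. An exchange at $f$ from $F\triangle\{c,e\}$ toward $F\triangle P'$ gives a feasible set $F\triangle\{c,e,f,e'\}$. If $e'\in C$, this contradicts (S2). If $e'\in T$, it contradicts (S1) by Lemma 2.2.

Therefore $\alpha(H)=|T|=\gamma(Q)\le\beta(H)$, a contradiction. ∎

Let $\mathcal A$ be a set of blocks of a system, with reference parities, and let $R$ be the union of the other blocks. We call a tuple *stable* if each $F_i$ is stable for the partition $\mathcal A\cup\{R\}$, where $R$ is taken to be right in $F_i$.

THEOREM 5.2. *Let $k\ge2$. If some stable conforming tuple has positive defect on a block of $\mathcal A$, then the system has no solution.*

*Proof.* Let $w_i$ be the number of blocks of $\mathcal A$ that are wrong in $F_i$. A block of $\mathcal A$ that is wrong in two copies is exact, so the two copies agree on it. Lemma 5.1 gives $w_j+\varepsilon\le w_i$, where $\varepsilon\in\{0,1\}$ is the parity of $|(F_i\triangle F_j)\cap R|$. By symmetry, $\varepsilon=0$ and $w_i=w_j$. Thus $R$ has one reference parity for all copies, and all $w(F_i)$ have a common value $r$.

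Suppose that $\tau^*$ is a solution. Among the tuples that satisfy the hypothesis, choose $\tau$ closest to $\tau^*$. By (3.1), there is a move within $\tau\triangle\tau^*$ at an active, hence right, port in a block of $\mathcal A$. It replaces one set $F$ by $F^+=F\triangle\{a,b\}$. By (S1), $b$ lies in the block of $a$ or in a wrong block $B$. The new tuple is conforming and has the same total defect on $\mathcal A$, and $w(F^+)=r$. By the choice of $\tau$, the set $F^+$ is not stable.

Hence there is a feasible set $F'$ with $w(F')=r+2$. It differs from $F^+$ in elements $c,f$ of two right blocks of $F^+$, and possibly in two elements of a wrong block $L$.

Consider the blocks that are wrong in both $F$ and $F'$ and on which these sets differ. The only candidates are $L$ and $B$, and $B$ qualifies only if it contains $c$ or $f$. By Lemma 5.1, both must qualify. So $B$ is a free block, and we may assume $c\in B$.

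Now let $G$ be the set in any other copy. A free block of $\mathcal A$ that is wrong in $F^+$ is right in $G$, because the new tuple is conforming. The block $B$ is right in $G$, because it is wrong in $F$. The block $R$ is right in $G$ as well. Thus, among the blocks wrong in both $G$ and $F'$, the two sets can differ only on the block of $f$. Lemma 5.1 gives $w(F')\le w(G)=r$, a contradiction. ∎

LEMMA 5.3. *If Search scans every node and there is no conflict, then $\nu$ is stable.*

*Proof.* All nodes are conforming. No active port of a current block has a neighbor in $\hat R$, or a right neighbor in another block. Let $c$ and $f$ be ports of one copy that lie in two different right blocks of $\mathcal A\cup\{R\}$.

Suppose that $\{c,f\}$ is an exchange at $\nu$. One of the two blocks is reached. Follow a tree path toward it, and stop at the first node whose current block contains $c$ or $f$. Each move on the way enters through a wrong port, so $c$ and $f$ remain right. By Lemma 2.3, they remain neighbors. This is a conflict at the last node. Hence (S1) holds.

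Suppose that $\nu\triangle P$ is feasible, where $P=\{c,f,e,e'\}$ and $e,e'$ lie in a block $L$ that is wrong in this copy. Then $L$ is free and is not the root block. Let $\theta$ be the node whose scan reached $L$. Follow the tree path to $\theta$, stopping early if the current block contains $c$ or $f$. Let $\tau$ be the tuple at which we stop. The active ports used on the way have no neighbor in $P$, so $\tau\equiv\nu$ on $P$. Thus $\tau\triangle P$ is feasible, and $c,f$ are not neighbors at $\tau$.

Suppose first that the current block contains one of the two ports, say $c$. Then $c$ is active and has a neighbor in $\{e,e'\}$, say $e$. So this node is $\theta$, and $\tau\triangle\{c,e\}$ is one of its children. There $\{e',f\}$ is a conflict.

Otherwise we are at $\theta$. Take any child $\tau'=\tau\triangle\{a,b\}$ with $b\in\hat L$. At $\tau'$, the ports $c$ and $f$ have no neighbor in $\hat L$, and by Lemma 2.3 they are not neighbors of each other. The difference between $\tau'$ and $\tau\triangle P$ consists of $a,c,f$ and ports of $\hat L$. Both $c$ and $f$ can be paired only with $a$, contrary to Lemma 2.2. Hence (S2) holds. ∎

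THEOREM 5.4. *Let an even delta-matroid be given by a membership oracle and one feasible set. For any $k\ge2$ and any system, the algorithm finds a solution or shows that none exists. It makes $\mathrm O(k^3n^6)$ oracle calls and runs in time polynomial in $n$ and $k$.*

*Proof.* A solution of a system is a solution of each of its relaxations. A negative answer is therefore correct by Lemma 5.3 and Theorem 5.2. Since all relaxations are safe, every other phase lowers the defect by at least two. There are $\mathrm O(kn)$ phases.

Each relaxation lowers the number of blocks plus the number of exact blocks. Hence a phase has at most $2n$ searches. A search has at most $1+kn^2$ nodes, and each scan makes $\mathrm O(kn^2)$ oracle calls. Finding a relaxation after a search, and converting an improvement through it, take $\mathrm O(kn^2+n^3)$ calls. ∎

## 6. Large multiples and jump systems.

We now let $k$ be given in binary. A tuple is stored as a list of feasible sets with multiplicities.

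LEMMA 6.1. *Let $D\subseteq\{0,1\}^V$ be an even delta-matroid, given as in Theorem 5.4. In time polynomial in $n$ and $\log k$, one can decide whether a vector $x\in\{0,\dots,k\}^V$ belongs to $kD$, and find a decomposition if it does.*

*Proof.* We may assume $k\ge3$. First test whether $x/k$ lies in the convex hull of $D$ [9]. If it does, write it as a convex combination of at most $n+1$ feasible sets. This takes polynomial time by [13], because the greedy algorithm optimizes over $D$. Rounding the coefficients gives a tuple whose sum $y$ satisfies $\|y-x\|\le n(n+1)$.

The set $kD$ is a jump system [3] of constant parity. If $x\in kD$ and $y\ne x$, some $y'\in kD$ has $\|y'-y\|=2$ and is closer to $x$ by two. There are $\mathrm O(n^2)$ candidates for $y'$, and a single phase decides each of them.

Consider such a phase on the whole tuple. The outcome of each search uses at most $2n+1$ copies: those on its tree paths, that of the conflict, and the two in Lemma 3.3. The conversions in Lemmas 3.1 and 3.2 change only copies used in this way. So the phase changes at most $N=2n(2n+1)$ sets.

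Consequently, if $y'\in kD$, it has a decomposition that keeps all but $N$ of the current sets. It is enough to take $N$ copies of each distinct set, or all copies if there are fewer, and to run the phase on these with the others fixed. Each step toward $x$ creates at most $N$ new sets, and there are $\mathrm O(n^2)$ steps. ∎

Two known results allow us to pass to jump systems. The first is due to Geelen (see [19]). If $J$ has constant parity, $y,y'\in J$, and $s$ is a step from $y$ toward $y'$, then some step $t$ from $y+s$ toward $y'$ satisfies $y+s+t\in J$ and $y'-s-t\in J$. The second is due to Shioura–Tanaka [21]. A separable convex function can be minimized over a jump system in $[-M,M]^V$, given by a membership oracle and one point, in time polynomial in $n$ and $\log M$.

THEOREM 6.2. *Let $J\subseteq[-M,M]^V$ be a constant-parity jump system, given by a membership oracle and one point. For any $k\ge1$ and any integer vector $x\in[-kM,kM]^V$, one can decide whether $x\in kJ$, and find a decomposition if so, in time polynomial in $n$, $\log k$, and $\log M$.*

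*Proof.* Suppose that $x=y_1+\cdots+y_k$ with $y_i\in J$, and choose the summands to minimize $\sum_{i,c}y_i(c)^2$. If $y_i(c)-y_j(c)\ge3$, Geelen's exchange at coordinate $c$ lowers this sum. Hence the summands differ by at most two in each coordinate. They all lie in the box

$$\ell(c)\le y(c)\le\ell(c)+3,\qquad \ell(c)=\lfloor x(c)/k\rfloor-1.$$

By minimizing the distance to this box, we find a point of $J$ in it or conclude that $x\notin kJ$.

Replace each $c\in V$ by three elements. Declare a subset feasible if $\ell$ plus its vector of counts belongs to $J$. This defines an even delta-matroid $D$. Indeed, an element in the difference of two feasible sets can either be swapped with another element of its triple, or it represents a step, to which the jump system axiom applies.

Distribute $x(c)-k\ell(c)$ as evenly as possible over the three elements of $c$, and call the resulting vector $x'$. If $x'\in kD$, then $x\in kJ$. Conversely, given summands in the box, deal the three elements of $c$ to them in cyclic order, giving $y_i(c)-\ell(c)$ elements to the $i$th summand. The totals are as even as possible, so $x'\in kD$. Now apply Lemma 6.1. ∎

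COROLLARY 6.3. *Under the assumptions of Theorem 6.2, a separable convex function given by an evaluation oracle can be minimized over $kJ$ in polynomial time. In particular, one can find feasible sets $F,G$ of an even delta-matroid that maximize $|F\triangle G|$.*

*Proof.* Theorem 6.2 provides a membership oracle for the jump system $kJ$, so [21] applies. For the second statement, use $|F\triangle G|=n-\|\chi_F+\chi_G-\mathbf 1\|$. ∎

The last proposition records why both hypotheses are needed. It rests on known constructions.

PROPOSITION 6.4. *In the worst case, exponentially many oracle calls are needed to decide whether $\mathbf 1\in J_1+J_2$ for even delta-matroids $J_1,J_2$. For each $k\ge2$, the same holds for deciding whether $\mathbf 1\in kJ$ for a delta-matroid $J$ that need not be even.*

*Proof.* Let $J_1$ be the bases of a matroid whose ground set is partitioned into pairs, and let $J_2$ be the unions of pairs. Then $\mathbf 1\in J_1+J_2$ exactly when some base is a union of pairs, so [14, 16] apply.

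For the second statement, let $n$ be odd. Let $J$ consist of all even subsets of $V$ and at most one odd subset. This is a delta-matroid (cf. [10]), and $\mathbf 1\in kJ$ exactly when the odd subset is present. If it is absent, all $2^{n-1}$ odd subsets must be queried. ∎

## 7. Conclusion.

Membership in $kJ$ is polynomially solvable for every finite constant-parity jump system $J$ given by a membership oracle, a point, and a coordinate bound. For this class, the integer decomposition problem is thus tractable along with the polyhedral problem of [9].

The proof never shows that a stable set maximizes $w$ over the whole delta-matroid. Maximizing $w$ in general includes matroid parity. The proof only controls the sets that are reached by moves in the presence of a second summand, and this is enough for the certificate.

We have not treated nonlinear costs on the individual summands. It remains open whether the $k$-fold convolution of an M-convex function on a jump system [19] with itself can be evaluated in polynomial time from a value oracle.
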